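# NONPARAMETRIC IDENTIFICATION OF SMOOTH PRODUCTION TECHNOLOGIES UNDER MODERATE ERRORS OF UNKNOWN JOINT DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Conditions are given under which one cross-section identifies a production function although output and all inputs are observed with errors of unknown joint distribution. The errors have mean zero and are independent of the true inputs, but they may be skewed and arbitrarily dependent on one another. The true inputs have a smooth positive density on an unknown box, and the technology is smooth with a negative second derivative in each input. The technology is identified if each input error is smaller than its input, size being measured either by the growth of cumulants or by range. Both thresholds are sharp. Under the first, an estimator based on linear programming is strongly consistent.

## 1. INTRODUCTION

Two difficulties have accompanied the estimation of production functions from the start. Inputs are badly measured, and, as Marschak and Andrews (1944) explained, they respond to the disturbance in output. The errors in inputs and output are therefore correlated, and economic theory says little about their distribution. The usual remedies require instruments, prices or panel data.

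Allon *et al.* (2007), building on Afriat (1972) and Varian (1985), estimate a concave technology from quantities alone, with no parametric assumption about the technology or the noise. They leave both difficulties aside. They expect their estimator to be inconsistent when inputs are mismeasured, and they note that their convex program is then unavailable.

In this paper we show that diminishing returns can take the place of the missing instruments. Suppose that the true inputs have a smooth positive density on a box, that the technology is smooth with a negative second derivative in each input, and that the errors are centered and independent of the true inputs. Our main result, Theorem 4.1, says that two such models can generate the same data only through a complete exchange of signal and noise. For some input, the moment generating function of its true value in each model must divide that of its error in the other, in the strip where the latter exists. Hence:

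1. The technology, the input distribution and the joint error distribution are identified among models in which each input error is smaller than its input, in either of two senses defined in Section 2. The output error may be of any size.
2. If each input error is marginally normal, with any variance and any copula, identification holds even against alternatives whose errors are of unrestricted size and shape.
3. If the input errors merely have all exponential moments, at most countably many technologies are compatible with the data.

Earlier results on identification without side information restrict the *form* of the errors. Reiersøl (1950) and Ben-Moshe (2021) treat linear models, where identification fails when a normal component can be transferred between regressors and errors. Schennach and Hu (2013) treat a nonparametric model with one regressor and mutually independent errors. The closest work is Gassiat *et al.* (2022), continued by Capitao-Miniconi *et al.* (2023). They allow several regressors and unknown error distributions, but the errors must split into two independent blocks. A productivity shock that moves output and all inputs violates this requirement. Another line of work assumes symmetric errors (Delaigle and Hall, 2016; Florens *et al.*, 2020; Nghiem *et al.*, 2020).

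We restrict only the *size* of the input errors. Such restrictions have been used to obtain bounds (Klepper and Leamer, 1984) and approximations that improve as the errors vanish (Chesher, 1991). Here they give exact identification at a fixed noise level. The price is a stronger assumption on the true inputs than Schennach and Hu or Gassiat *et al.* need, so our results do not contain theirs.

The idea that a multidimensional convolution may be undone by separating the irreducible sheets on which its transform vanishes is due to Lane and Bates (1987). Gassiat *et al.* also argue from complex zeros. The difficulty is to determine the sheets for every member of a nonparametric class. We prove that under our assumptions there is at most one sheet per input, and that each contains all the zeros on some coordinate axis. The strategy of following every sheet to a region at infinity is in the spirit of Knörrer and Trubowitz (1990).

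Section 2 describes the model. Section 3 determines the sheets. Section 4 gives the identification results, their limits, the estimator and some applications. Section 5 concludes, and the Appendix proves consistency.

## 2. THE ERRORS-IN-VARIABLES MODEL

Let $U\in\mathbb R^n$ be the true inputs and $g(U)$ the true output, each measured in levels or in logarithms. We observe independent copies of

$$W=Z+\varepsilon,\qquad Z:=(U,g(U))\in\mathbb R^{n+1}\tag{1}$$

We make the following assumptions:

- (A.1) The support of $U$ is a compact box $\Xi$ with sides parallel to the axes, and $U$ has a density $q\in C^2(\Xi)$ that is strictly positive on $\Xi$.
- (A.2) The function $g$ belongs to $C^5(\Xi)$. For each $j$, the derivative $\partial^2g/\partial u_j^2$ has no zero on at least one closed edge of $\Xi$ parallel to the $j$th axis.
- (A.3) The vector $\varepsilon$ is independent of $U$ and has mean zero.

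A *structure* is a choice of $\Xi$, $q$, $g$ and the law of $\varepsilon$ satisfying (A.1)–(A.3). All four are unknown. For smooth $g$, (A.2) holds whenever $\partial^2g/\partial u_j^2<0$ for all $j$. Joint concavity is not needed.

**Definition 2.1** For a scalar random variable $X$, let $M_X(z):=\mathbb Ee^{zX}$. The *range* $\ell(X)$ is the length of the smallest interval containing the support of $X$. The *zero-free radius* $\varrho(X)$ is the supremum of those $r\ge0$ for which $\mathbb Ee^{r|X|}<\infty$ and $M_X$ has no zero in the complex disc $|z|\le r$.

Thus $\varrho(X)$ is the radius of convergence of the cumulant series, and $1/\varrho(X)$ is a measure of scale. These quantities have the following properties:

- (a) Adding an independent normal variable to $X$ leaves $\varrho(X)$ unchanged.
- (b) If $\mathbb Ee^{r|X|}<2$, then $\varrho(X)\ge r$.
- (c) If $X$ is bounded and not constant, then $\varrho(X)\le2\ell(X)/\operatorname{Var}X$. In particular, $M_X$ has a zero.
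- (d) If $X$ and $\tilde X$ are bounded and $M_{\tilde X}/M_X$ is entire, then $\ell(\tilde X)\ge\ell(X)$.

Property (a) is clear, and (b) holds because $|M_X(z)-1|<1$ on the disc. For (c), center the support at zero and take $r<\varrho(X)$. On $|z|\le r$ we have $\operatorname{Re}\ln M_X\le r\ell(X)/2$, so Carathéodory's inequality bounds the second Taylor coefficient, $\operatorname{Var}X/2$, by $\ell(X)/r$. Property (d) follows from the theorem of Titchmarsh (1926) that $M_X$ has $\ell(X)r/\pi+o(r)$ zeros in $|z|\le r$. (To reduce to the case of a density, add an independent uniform variable.)

Our main object is the entire function

$$F(s,t):=\int_\Xi e^{s\cdot u+tg(u)}q(u)\,du,\qquad(s,t)\in\mathbb C^n\times\mathbb C\tag{2}$$

When an input $j$ has been fixed we write a point as $(z,\theta)$, where $z=s_j$ and $\theta\in\mathbb C^n$ collects the other coordinates, including $t$. In this notation $F(z,0)=M_{U_j}(z)$.

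## 3. IDENTIFICATION AS A FACTORIZATION PROBLEM

We use three standard facts about an entire function $\Psi\not\equiv0$ on $\mathbb C^{n+1}$ (Chirka, 1989, Ch. 1; Hörmander, 1990, Ch. 5).

- (F.1) Its zero set is a locally finite union of irreducible hypersurfaces, which we call its *sheets*, each with a multiplicity. Every irreducible hypersurface is the only sheet, of multiplicity one, of some entire function. A quotient $\tilde\Psi/\Psi$ is entire if and only if $\tilde\Psi$ vanishes on every sheet of $\Psi$ with at least the same multiplicity.
- (F.2) If $\Psi$ has a single sheet, of multiplicity one, then $\{\Psi=0,\ \nabla\Psi\ne0\}$ is path-connected.
- (F.3) A proper analytic subset of a sheet has dimension at most $n-1$, so its projection to $\mathbb C^n$ has measure zero.

### 3.1. Stability of Zeros

For complex-valued $a\in C^1[0,1]$, put $\hat a(z):=\int_0^1e^{zu}a(u)\,du$. We call $a$ *regular* if $a(0)a(1)\ne0$. The first lemma prevents zeros from escaping to infinity.

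**Lemma 3.1** *Let $a_0$ be regular. There are $c>0$, a $C^1$-neighborhood of $a_0$, and concentric squares exhausting $\mathbb C$, such that*

$$|z\hat a(z)|\ge c(1+|e^z|)\tag{3}$$

*on the boundary of every square, for every $a$ in the neighborhood.*

**Proof** Integration by parts gives

$$z\hat a(z)=a(1)e^z-a(0)-\int_0^1e^{zu}a'(u)\,du\tag{4}$$

Choose $\sigma$ with $e^\sigma=a_0(0)/a_0(1)$, and take the squares with center $\sigma$ and half-side $(2k+1)\pi$. On their boundaries $|e^{z-\sigma}-1|\ge\frac12(1+|e^{z-\sigma}|)$. Hence $|a_0(1)e^z-a_0(0)|\ge3c(1+|e^z|)$ there, for some $c>0$.

For $a=a_0$ the integral in (4) is $o(1+|e^z|)$ as $|z|\to\infty$, as one sees by approximating $a_0'$ in $L^1$ by $C^1$ functions. After finitely many squares are discarded, (3) holds for $a_0$ with $2c$ in place of $c$. By (4), replacing $a_0$ with $a$ changes $z\hat a(z)$ by at most $2\|a-a_0\|_{C^1}(1+|e^z|)$. □

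Suppose that $a_\theta$ depends continuously on $\theta$ and that $\hat a_\theta(z)=S(z,\theta)A(z,\theta)$, with $S$ and $A$ entire. By the argument principle, the number of zeros of $S(\cdot,\theta)$ in each square is constant on any connected set of parameters for which $a_\theta$ stays in the neighborhood. Consequently:

(P) *On a connected open set of parameters where $a_\theta$ is regular, $S(\cdot,\theta)$ has a zero either for all $\theta$ or for none.*

**Lemma 3.2** *Let $S_\nu$ and $A_\nu$ be entire on $\mathbb C^2$, and let $S_\nu A_\nu\to\Phi$ locally uniformly. Suppose that $P_1$ and $P_2$ are joined by a path in $\{\Phi=0,\ \nabla\Phi\ne0\}$. Then it is impossible that $S_\nu$ has zeros tending to $P_1$ while $A_\nu$ has zeros tending to $P_2$.*

**Proof** Each point of the path is the center of a bidisc $D\times D'$ such that, with the coordinates suitably ordered, $\Phi(\cdot,w)$ has exactly one zero in $D$, which is simple, and none on $\partial D$, for all $w\in\overline{D'}$. By Rouché's theorem the same holds for $S_\nu A_\nu$ when $\nu$ is large. That zero belongs to exactly one factor, and by the argument principle to the same factor for all $w$.

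Join $P_1$ to $P_2$ by a finite chain of these bidiscs, consecutive members of which share a point of the path. By Hurwitz's theorem, each overlap contains a zero of $S_\nu A_\nu$ for large $\nu$. So one factor accounts for the zeros in all the bidiscs, and the other has no zero in any of them. □

### 3.2. One Input

**Proposition 3.1** *Let $n=1$ and assume (A.1) and (A.2). Then $F$ has a single sheet, of multiplicity one. Moreover, there is a real $t_0$ such that all zeros of $F(\cdot,t_0)$ are simple.*

**Proof** We may rescale $u$, subtract an affine function from $g$, and change the sign of $g$. These operations transform $(s,t)$ linearly and multiply $F$ by an exponential, and they preserve both assertions. So let $\Xi=[0,1]$, $g(0)=g(1)=0$ and $g''<0$. Let $g$ attain its maximum $h>0$ at $u^*$.

*Step 1: an asymptotic formula.* We show that there are $\alpha,\beta,\kappa>0$ such that

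$$-tF(s,t)=\alpha+\beta e^s-\chi(t)e^{su^*}+o(1),\qquad\chi(t):=\kappa\sqrt t\,e^{ht}\tag{5}$$

as $\operatorname{Re}t\to-\infty$, uniformly for $\operatorname{Im}t\ge0$ and bounded $s$. Here $0\le\arg t\le\pi$.

Write $h-g(u)=(u-u^*)^2\gamma(u)$, where $\gamma$ is positive and $C^3$. Then $r=(u-u^*)\sqrt{\gamma(u)}$ is a $C^3$ diffeomorphism of $[0,1]$ onto $[-\sqrt h,\sqrt h]$. Put $b(r):=e^{su(r)}q(u(r))u'(r)$, which is $C^2$ in $r$. We have $b(r)+b(-r)=2b(0)+2r\psi(r)$, where $\psi(0)=0$ and $\psi$ is bounded in $C^1$ for bounded $s$. Therefore

$$F=2b(0)\int_0^{\sqrt h}e^{t(h-r^2)}\,dr+\int_0^{\sqrt h}2r\psi(r)e^{t(h-r^2)}\,dr$$

The first term equals $b(0)\sqrt\pi\,t^{-1/2}e^{ht}(1-\operatorname{erfc}\sqrt{ht})$. Recall that $\operatorname{erfc}w\sim e^{-w^2}/(w\sqrt\pi)$ uniformly for $|\arg w|\le\pi/2$. So $-t$ times the first term is

$$-b(0)\sqrt{\pi t}\,e^{ht}+b(0)/\sqrt h+o(1)$$

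Integration by parts shows that $-t$ times the second term is

$$\psi(\sqrt h)-\int_0^{\sqrt h}e^{t(h-r^2)}\psi'(r)\,dr=\psi(\sqrt h)+o(1)$$

Now $b(0)$ is a positive multiple of $e^{su^*}$, and

$$\frac{b(0)}{\sqrt h}+\psi(\sqrt h)=\frac{b(-\sqrt h)+b(\sqrt h)}{2\sqrt h}$$

has the form $\alpha+\beta e^s$. This proves (5).

*Step 2: the zeros for negative $t$.* This step uses a device of the kind found in Pólya (1918). Choose $\lambda_0>0$ with $-\lambda_0g''+(\ln q)''>0$. For $\lambda\ge\lambda_0$ and real $x$, the function $a(u):=e^{xu-\lambda g(u)}q(u)$ has $(\ln a)''>0$, and hence $a''>0$. For integers $k\ne0$, two integrations by parts give

$$\operatorname{Re}F(x+2\pi ik,-\lambda)=\frac1{(2\pi k)^2}\int_0^1a''(u)(1-\cos2\pi ku)\,du>0$$

Also $F(x,-\lambda)>0$. Thus all zeros of $F(\cdot,-\lambda)$ lie in the open strips $2\pi k<\operatorname{Im}s<2\pi(k+1)$, $k\in\mathbb Z$.

Since $g$ is comparable to $\min(u,1-u)$, for $\lambda\ge\lambda_0$ and $0<\delta<1$ we have

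$$\int_0^1e^{-\lambda g}\,du\le C/\lambda,\qquad\int_{1-\delta/2}^1e^{-\lambda g}\,du\ge c_\delta/\lambda$$

For $x>0$, the probability measure proportional to $a$ therefore gives mass at most $C_\delta e^{-x\delta/2}$ to $[0,1-\delta]$. It concentrates at $1$ as $x\to\infty$, uniformly in $\lambda$, and similarly at $0$ as $x\to-\infty$. So the zeros in each strip stay inside a rectangle that does not depend on $\lambda$.

By (5), $\lambda F(s,-\lambda)\to\alpha+\beta e^s$. This limit has one zero in the $k$th strip, namely $\sigma_k:=\ln(\alpha/\beta)+(2k+1)\pi i$, and it is simple. By the argument principle, for every $\lambda\ge\lambda_0$ the function $F(\cdot,-\lambda)$ has exactly one zero $s_k(\lambda)$ in that strip. It is simple and tends to $\sigma_k$. Taking $t_0=-\lambda_0$ proves the second assertion.

*Step 3: all these zeros lie on one sheet.* The function $F$ has zeros. By (F.1), it suffices to exclude a factorization $F=SA$ into entire functions that both have zeros.

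Suppose that there is one. The function $e^{tg}q$ is regular for all $t\in\mathbb C$, so by (P) both $S(\cdot,-\lambda_0)$ and $A(\cdot,-\lambda_0)$ have zeros. By the argument principle in the rectangles of Step 2, there are $k_1\ne k_2$ such that $s_{k_1}(\lambda)$ is a zero of $S(\cdot,-\lambda)$ and $s_{k_2}(\lambda)$ is a zero of $A(\cdot,-\lambda)$ for all $\lambda\ge\lambda_0$.

Let $D_1$ and $D_2$ be the open unit discs about $\sigma_{k_1}$ and $\sigma_{k_2}$, and let

$$\mathcal R:=\{t:\ \operatorname{Im}t\ge0,\ \operatorname{Re}t\le-T,\ |\chi(t)|\le\eta\}$$

Take $\eta>0$ small and $T>1/h$ large. By (5) and Rouché's theorem, for $t\in\mathcal R$ the function $F(\cdot,t)$ has exactly one zero in each disc and none on their boundaries.

The set $\mathcal R$ is connected. Indeed, $|\chi|$ decreases to zero as $t$ moves left, so two points can be joined by moving far to the left and then vertically. It also contains all large negative numbers. Hence, throughout $\mathcal R$, the zero in $D_1$ belongs to $S$ and the zero in $D_2$ belongs to $A$.

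Now put $t_\nu:=-(\ln\nu)/(2h)+i\nu$. Then $|\chi(t_\nu)|\to\kappa$, so along a subsequence $\chi(t_\nu)\to\chi_0\ne0$. By (5),

$$-t_\nu F(s,t_\nu+w)\longrightarrow\Phi(s,w):=\alpha+\beta e^s-\chi_0e^{hw+su^*}$$

locally uniformly on $\mathbb C^2$. Note that $\partial\Phi/\partial w$ never vanishes. The zero set of $\Phi$ consists of the points with $s\notin\{\sigma_k:k\in\mathbb Z\}$ and

$$hw=\ln\big((\alpha+\beta e^s)/\chi_0\big)-su^*$$

for some branch of the logarithm. A circuit around any $\sigma_k$ leads from one branch to the next, so this set is path-connected.

For $l=1,2$, choose a point $P_l=(s,w)$ of this set with $s\in D_l$ so close to $\sigma_{k_l}$ that $|\chi_0e^{hw}|<\eta$. By Hurwitz's theorem, $F(s,t_\nu+w)$ has zeros tending to $P_l$. For large $\nu$ they satisfy $t_\nu+w\in\mathcal R$, so they are zeros of $S$ when $l=1$ and of $A$ when $l=2$. This contradicts Lemma 3.2. □

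### 3.3. Several Inputs

With several inputs $F$ can factor, as it does when $g$ is additive and the inputs are independent. However, each input belongs to only one factor.

**Proposition 3.2** *Assume (A.1) and (A.2). For each $j$, exactly one sheet $Y_j$ of $F$ meets the $s_j$-axis, and it has multiplicity one. Every sheet of $F$ is one of $Y_1,\dots,Y_n$, which need not be distinct.*

**Proof** For $n=1$ this follows from Proposition 3.1 and property (c). Let $n\ge2$ and fix $j$. After rescaling and reflecting coordinates, $\Xi=[0,1]^n$ and the edge in (A.2) is $\{u_{-j}=0\}$, where $u_{-j}$ denotes the other inputs. For $\theta=(s_{-j},t)$ we have $F(z,\theta)=\hat a_\theta(z)$, where

$$a_\theta(u_j):=\int e^{s_{-j}\cdot u_{-j}+tg(u)}q(u)\,du_{-j}$$

The entire function $\theta\mapsto a_\theta(0)a_\theta(1)$ is positive for real $\theta$. So the set $\Theta$ on which $a_\theta$ is regular is open, dense and connected, and it contains $\mathbb R^n$.

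Suppose that $F=SA$, where both factors are entire and have zeros in $\mathbb C\times\Theta$. By (P), both have zeros over every $\theta\in\Theta$. Let $\mathbf 1$ be the vector of ones. As $\lambda\to\infty$,

$$\lambda^{n-1}a_{(-\lambda\mathbf 1,t)}(u_j)\longrightarrow e^{tg(u_j,0)}q(u_j,0)$$

in $C^1[0,1]$, locally uniformly in $t$. Hence $\lambda^{n-1}F(z,-\lambda\mathbf 1,t)$ converges locally uniformly to the transform $\Phi(z,t)$ of the one-input model on the edge. Proposition 3.1 applies to $\Phi$. Let $t_0$ be as given there.

Apply Lemma 3.1 to the limit function at $t=t_0$. For all large $\lambda$, both $S(\cdot,-\lambda\mathbf 1,t_0)$ and $A(\cdot,-\lambda\mathbf 1,t_0)$ then have a zero in one fixed square. Along a sequence $\lambda\to\infty$, these zeros converge to zeros of $\Phi(\cdot,t_0)$, which are simple. By (F.2), the two limit points are joined by a path in $\{\Phi=0,\ \nabla\Phi\ne0\}$. This contradicts Lemma 3.2.

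By (F.1), at most one sheet meets $\mathbb C\times\Theta$, and its multiplicity is one. Since $M_{U_j}$ has a zero and $0\in\Theta$, such a sheet $Y_j$ exists and meets the axis. Every other sheet of $F$ is a sheet of the function $a_\theta(0)a_\theta(1)$, which does not involve $z$. It is therefore a union of lines parallel to the $s_j$-axis.

A sheet different from all of $Y_1,\dots,Y_n$ would thus contain $\mathbb C^n\times\{t_1\}$ for some $t_1$. The Laplace transform of $e^{t_1g}q$ would then vanish identically, which is impossible. □

We next show that a sheet is determined by a small part of it. Fix $j$ and an open disc $D$ that contains $d\ge1$ zeros of $M_{U_j}$, counted with multiplicity, and has none on its boundary. For $\theta$ near $0$, let $z_1(\theta),\dots,z_d(\theta)$ be the zeros of $F(\cdot,\theta)$ in $D$. For entire $\Psi$, define

$$R_\Psi(\theta):=\prod_{l=1}^d\Psi(z_l(\theta),\theta)\tag{6}$$

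This function is holomorphic, because the power sums of its factors are contour integrals over $\partial D$.

**Lemma 3.3** *If $R_\Psi(i\omega)=0$ for all small $\omega\in\mathbb R^n$, then $\Psi$ vanishes on $Y_j$.*

**Proof** By the identity theorem, $R_\Psi$ vanishes in a complex neighborhood of $0$. For $\theta$ near $0$ we have $\theta\in\Theta$, so the points $(z_l(\theta),\theta)$ lie on $Y_j$. The projection of $Y_j\cap\{\Psi=0\}$ therefore contains an open set, and (F.3) applies. □

### 3.4. Minimal Representation

**Proposition 3.3** *Assume (A.1) and (A.2). Let $\tilde Z$ be any bounded random vector in $\mathbb R^{n+1}$, with moment generating function $\tilde F$, and suppose that $\tilde F/F$ is entire. Then $\ell(\tilde Z_l)\ge\ell(Z_l)$ for $l=1,\dots,n+1$. If equality holds for all $l$, then $\tilde Z$ is distributed as a translate of $Z$.*

**Proof** The inequalities follow from property (d) on the coordinate axes. Suppose that they are equalities, and write $\tilde Z=(\tilde U,\tilde V)$. After rescaling and translating, both $U$ and $\tilde U$ take values in $\Xi=[0,1]^n$. Put $Q:=\tilde F/F$.

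Fix $j$ and $\theta\in\Theta$. The function $\tilde F(\cdot,\theta)$ is the transform of a complex measure $m_\theta$ on $[0,1]$, which is absolutely continuous with respect to the law $m_0$ of $\tilde U_j$. By (3), $|Q(z,\theta)|\le C|z|$ on the boundaries of the squares. So $Q(z,\theta)=c_0(\theta)+c_1(\theta)z$. By (4), $m_\theta$ has atoms $c_1(\theta)a_\theta(1)$ at $1$ and $-c_1(\theta)a_\theta(0)$ at $0$.

At $\theta=0$ both atoms are non-negative and $a_0>0$, so $c_1(0)=0$ and $m_0$ has a density. Then no $m_\theta$ has atoms, and $c_1(\theta)=0$ on the dense set $\Theta$. Since $j$ was arbitrary, $Q$ depends only on $t$.

Setting $t=0$ shows that $\tilde U$ is distributed as $U$. Uniqueness of Fourier transforms in $s$ then gives

$$\mathbb E[e^{i\tau\tilde V}\mid\tilde U]=Q(i\tau)e^{i\tau g(\tilde U)},\qquad\tau\in\mathbb R$$

Thus $\xi:=\tilde V-g(\tilde U)$ is independent of $\tilde U$, and $\ell(\tilde V)=\ell(g(U))+\ell(\xi)$. It follows that $\xi$ is constant. □

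## 4. RESULTS

### 4.1. Identification

For each input $j$, define the strip

$$\Sigma_j:=\{z:\ \mathbb Ee^{r|W_j|}<\infty\text{ for some }r>|\operatorname{Re}z|\}$$

Let $G$ and $B$ be the moment generating functions of $W$ and $\varepsilon$. Since $Z$ is bounded, for $z\in\Sigma_j$ and real $\omega$ we have

$$G(z,i\omega)=F(z,i\omega)B(z,i\omega)\tag{7}$$

All three functions are holomorphic in $z$. As $\omega\to0$, they converge locally uniformly to $M_{W_j}$, $M_{U_j}$ and $M_{\varepsilon_j}$, by dominated convergence. We mark a second structure with tildes.

**Theorem 4.1** *Suppose that two different structures satisfying (A.1)–(A.3) generate the same distribution of $W$. Then there is an input $j$ for which both*

$$M_{\varepsilon_j}/M_{\tilde U_j}\qquad\text{and}\qquad M_{\tilde\varepsilon_j}/M_{U_j}$$

*are holomorphic throughout $\Sigma_j$.*

**Proof** Suppose first that $Y_j=\tilde Y_j$ for every $j$. By Proposition 3.2 and (F.1), $F$ and $\tilde F$ divide each other. By Proposition 3.3, $\tilde Z$ is distributed as a translate of $Z$. Both have mean $\mathbb EW$, so they have the same law, and hence the same $\Xi$, $q$ and $g$. The characteristic function of $Z$ is nonzero on a dense set, so the error laws also agree. The structures then coincide, contrary to assumption.

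Hence $Y_j\ne\tilde Y_j$ for some $j$. The function $\tilde F$ does not vanish identically on $Y_j$, since otherwise $Y_j$ would be a second sheet of $\tilde F$ meeting the $s_j$-axis.

Let $z_0\in\Sigma_j$ be a zero of $M_{U_j}$ of multiplicity $d$. Choose a disc $D$ about $z_0$ whose closure lies in $\Sigma_j$ and contains no other zero of $M_{U_j}M_{\tilde\varepsilon_j}$. By Lemma 3.3, there are arbitrarily small real $\omega$ with $R_{\tilde F}(i\omega)\ne0$. For these $\omega$, none of the $d$ zeros of $F(\cdot,i\omega)$ in $D$ is a zero of $\tilde F(\cdot,i\omega)$.

By (7), $FB=\tilde F\tilde B$, so $\tilde B(\cdot,i\omega)$ has at least $d$ zeros in $D$. Let $\omega\to0$. By Hurwitz's theorem, $M_{\tilde\varepsilon_j}$ vanishes at $z_0$ with multiplicity at least $d$. This proves that the second quotient is holomorphic, and the first follows by exchanging the two structures. □

**Corollary 4.1** *Suppose that two structures satisfying (A.1)–(A.3) generate the same distribution of $W$. They coincide if, for each input $j$, at least one of the following holds:*

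*(i) $\varrho(\varepsilon_j)>\varrho(U_j)$ and $\varrho(\tilde\varepsilon_j)>\varrho(\tilde U_j)$;*

*(ii) $\ell(\varepsilon_j)<\ell(U_j)$ and $\ell(\tilde\varepsilon_j)<\ell(\tilde U_j)$;*

*(iii) $\varrho(\varepsilon_j)=\infty$, as when $\varepsilon_j$ is normal.*

**Proof** Suppose that they differ, and let $j$ be given by Theorem 4.1. The function $M_{\tilde U_j}$ has a zero $z_0$ of modulus $\varrho(\tilde U_j)<\infty$. If $\varrho(\varepsilon_j)>|z_0|$, then $z_0\in\Sigma_j$ and $M_{\varepsilon_j}(z_0)\ne0$, which contradicts the theorem. So $\varrho(\varepsilon_j)\le\varrho(\tilde U_j)$, and likewise $\varrho(\tilde\varepsilon_j)\le\varrho(U_j)$. This excludes (iii). Under (i) it gives the contradiction

$$\varrho(U_j)<\varrho(\varepsilon_j)\le\varrho(\tilde U_j)<\varrho(\tilde\varepsilon_j)\le\varrho(U_j)$$

Under (ii) we have $\Sigma_j=\mathbb C$. Property (d) gives $\ell(\varepsilon_j)\ge\ell(\tilde U_j)$ and $\ell(\tilde\varepsilon_j)\ge\ell(U_j)$, and a contradiction follows in the same way. □

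Condition (i) admits substantial noise. If $U_j$ is uniform, then $\varrho(U_j)=2\pi/\ell(U_j)$. A Laplace error then satisfies (i) if its standard deviation is at most 77% of that of $U_j$, and a centered exponential error does so up to 55%. By (a), independent normal noise of any variance may be added. For arbitrary distributions, (b) and (c) give an explicit sufficient condition.

**Corollary 4.2** *If $\mathbb Ee^{r|W_j|}<\infty$ for all $r$ and all inputs $j$, then at most countably many structures generate the distribution of $W$.*

**Proof** By the first paragraph of the proof of Theorem 4.1, such a structure is determined by $Y_1,\dots,Y_n$. Each possible $Y_j$ contains a point $(z_0,0)$, where $z_0$ is one of the countably many zeros of $M_{W_j}$. Let $d$ be the multiplicity of $z_0$, and let $D$ be a disc about it whose closure contains no other zero.

Suppose that $d+1$ structures had distinct sheets $Y_j$ through $(z_0,0)$. For each ordered pair of them, form (6) from the zeros of one transform and the values of the other. By Lemma 3.3, none of these functions vanishes identically. So all are nonzero at $i\omega$ for some arbitrarily small real $\omega$. By (7), $G(\cdot,i\omega)$ then has at least $d+1$ zeros in $D$, which contradicts Hurwitz's theorem. □

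### 4.2. Sharpness

The strict inequalities in (i) and (ii) cannot be weakened. Take any $U$ satisfying (A.1) and any $g\ne\tilde g$ satisfying (A.2) with $\mathbb Eg(U)=\mathbb E\tilde g(U)$. Put $\tilde Z=(U,\tilde g(U))$. Give the first technology an error distributed as $\tilde Z-\mathbb E\tilde Z$, and the second an error distributed as $Z-\mathbb EZ$. The two structures generate the same data, and (i) and (ii) hold with equality.

Nor can curvature be replaced by monotonicity. Let $n=1$, let $U$ be uniform on $[0,1]$, and put $g_c(u):=u+c\sin2\pi ku$, where $k\ge2$ is an integer and $|c|<1/(2\pi k)$. Then $(U,g_c(U))$ is distributed as $J+Z_c$. Here $J$ is uniform on the points $(l/k,l/k)$, $0\le l<k$, and $Z_c=(T,g_c(T))$, with $T$ uniform on $[0,1/k]$ and independent of $J$.

The mean of $Z_c$ does not depend on $c$. So $g_c$, with a centered copy of $Z_{c'}$ as error, cannot be distinguished from $g_{c'}$, with a centered copy of $Z_c$. Both functions are smooth and increasing, (i) and (ii) hold, and the errors are arbitrarily small for large $k$.

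### 4.3. Estimation by Linear Programming

Under (i), the zeros of $G$ nearest to the origin along the input axes are zeros of $F$, and each is a *linear* restriction on the law of $Z$. Proposition 3.3 suggests choosing the least dispersed law that satisfies these restrictions.

Given observations $W^{(1)},\dots,W^{(N)}$, define

$$G_N(\zeta):=\frac1N\sum_{r=1}^Ne^{\zeta\cdot W^{(r)}},\qquad K:=\lceil\ln N\rceil,\qquad\delta_N:=e^{-\sqrt K}$$

Let $\Omega_N$ be the set of $\omega\in K^{-2}\mathbb Z^n$ with $\|\omega\|_\infty\le1/K$. For each input $j$ and each $\omega\in\Omega_N$, let $\hat z$ be a zero of least modulus of $G_N(\cdot,i\omega)$, and put $\zeta_{j\omega}:=(\hat z,i\omega)$.

For a vector of side lengths $L$, place weights $p_x$ on the points $x$ of $N^{-1}\mathbb Z^{n+1}$ in the box $\prod_l[0,L_l]$. Consider the linear system

$$p_x\ge0,\quad\sum_xp_x=1,\quad\Big|\sum_xp_x\operatorname{Re}e^{\zeta_{j\omega}\cdot x}\Big|\le\delta_N,\quad\Big|\sum_xp_x\operatorname{Im}e^{\zeta_{j\omega}\cdot x}\Big|\le\delta_N\quad\text{for all }j,\omega\tag{8}$$

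Among the non-negative $L\in N^{-1}\mathbb Z^{n+1}$ with $\sum_lL_l\le N$ for which (8) is feasible, choose one that minimizes $\sum_lL_l$. Let $\hat\mu_N$ be any corresponding solution, translated so that its mean is the sample mean. If some step is impossible, let $\hat\mu_N$ be the point mass at the sample mean.

To estimate $g$, let $\mathcal G$ be a class of functions on $\mathbb R^n$ that have a common Lipschitz constant and that is closed under pointwise limits. Let $\hat g_N$ minimize $\int|v-\varphi(u)|\,d\hat\mu_N(u,v)$ over $\varphi\in\mathcal G$. For concave functions with a given bound on the components of their supergradients, this is a linear program in the Afriat inequalities used by Allon *et al.* (2007).

Theorem A.1 shows that these estimators are strongly consistent when $\varrho(\varepsilon_j)>\varrho(U_j)$ for all inputs and $\mathcal G$ contains an extension of $g$.

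### 4.4. Applications

In each of the following, the true inputs are assumed to satisfy (A.1), and the errors to satisfy (A.3) and one of the conditions of Corollary 4.1.

*Additive input errors.* Allon *et al.* take log output to be $\ln f(x)$ plus noise, with $f$ concave. If $f$ is positive and $C^5$ with positive marginal products $f_j$, then $g=\ln f$ has $g_{jj}=f_{jj}/f-(f_j/f)^2<0$. Every such technology, including Cobb–Douglas, is therefore identified when the inputs also carry additive errors.

*Multiplicative input errors.* With all variables in logarithms, (A.2) requires the output elasticity of each input to vary with that input along an edge. This holds for CES technologies with two or more inputs and elasticity of substitution other than one, and for translog technologies with nonzero own quadratic terms. It fails for Cobb–Douglas.

*Simultaneity.* Suppose that a firm with productivity $\pi$ produces $\pi f(x/\pi)$. If $f$ is homogeneous of degree less than one, this is a Hicks-neutral shock. Let the firm face unobserved prices that are independent of $\pi$. Profit maximization gives inputs and output $\pi(x^*,f(x^*))$, where $x^*$ depends only on prices. In logarithms this is model (1) with $U=\ln x^*$, and $\ln\pi$ enters every component of $\varepsilon$ along with any measurement error. For technologies satisfying (A.2) in logarithms, this form of the Marschak–Andrews problem can thus be resolved without observing prices.

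## 5. CONCLUSIONS

For smooth technologies with nonvanishing curvature in each input, and inputs with a smooth positive density on a box, the errors need be neither mutually independent nor symmetric. If they are centered and independent of the true inputs, it is enough that each input error be smaller than its input, in zero-free radius or in range. Curvature ties all the zeros of the transform to those nearest the origin, and these are visible through the noise.

We have not treated other convex supports, densities that vanish at the boundary, or technologies with kinks. We claim no rate of convergence, and we have not studied the estimator numerically. Since it rests on analytic continuation, convergence may be slow.

## APPENDIX

**Theorem A.1** *Assume (A.1)–(A.3) and $\varrho(\varepsilon_j)>\varrho(U_j)$ for $j=1,\dots,n$. With probability one, $\hat\mu_N$ converges weakly to the law of $Z$. If $\mathcal G$ contains an extension of $g$, then also $\hat g_N\to g$ uniformly on $\Xi$.*

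**Proof** Fix $j$. Choose $\rho$ with $\varrho(U_j)<\rho<\varrho(\varepsilon_j)$ such that $M_{U_j}$ has no zero of modulus $\rho$, and let $D:=\{|z|<\rho\}$. We first show that, for some $\gamma>0$, with probability one

$$\max_{\omega\in\Omega_N}\ \sup_{z\in\overline D}|G_N(z,i\omega)-G(z,i\omega)|=O(N^{-\gamma})\tag{9}$$

The $r$th summand of $G_N$ is bounded by $T_r:=\exp(\rho|W_j^{(r)}|)$, and $\mathbb ET_r^{1+b}<\infty$ for some $b>0$. The summands with $T_r>N^{1/8}$ contribute at most $N^{-b/8}N^{-1}\sum_rT_r^{1+b}$. This is $O(N^{-b/8})$, both almost surely and in expectation.

Now set those summands to zero. By Hoeffding's inequality, at any given point the resulting average differs from its mean by more than $N^{-1/4}$ with probability at most $4\exp(-cN^{1/4})$. The truncated summands are Lipschitz in $z$ with constant $O(N^{1/8}\ln N)$. A union bound over $\Omega_N$ and an $N^{-1}$-net of $\overline D$, together with the Borel–Cantelli lemma, gives (9). From now on we work on the event where (9) holds for all $j$ and the sample mean converges to $\mathbb EZ$.

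For small $\omega$, $|B(z,i\omega)|$ is bounded away from zero on $\overline D$, and $|G(z,i\omega)|$ is bounded away from zero on $\partial D$. By Rouché's theorem, for large $N$ every $\hat z$ exists and lies in $D$. By (7) and (9),

$$F(\zeta_{j\omega})=O(N^{-\gamma})\tag{10}$$

uniformly in $\omega\in\Omega_N$.

Translate $Z$ so that each coordinate has minimum zero, and round it down to the grid. By (10), the transform of the resulting law is $O(N^{-\gamma}+N^{-1})=o(\delta_N)$ at every $\zeta_{j\omega}$. This law therefore satisfies (8) for large $N$, and the chosen box has

$$\sum_lL_l\le\sum_l\ell(Z_l)\tag{11}$$

Consider the solutions of (8) before translation, and let $F_N$ be their moment generating functions. Along a subsequence of any given subsequence, $L$ converges and the solutions converge weakly to the law of a bounded vector $\tilde Z$. Then $F_N\to\tilde F$ locally uniformly, and (11) gives $\sum_l\ell(\tilde Z_l)\le\sum_l\ell(Z_l)$.

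Let $z_1(\theta),\dots,z_d(\theta)$ be as in (6). For $z\in\overline D$ and $\theta$ near $0$, the quotient $F(z,\theta)/\prod_l(z-z_l(\theta))$ is bounded away from zero. By (10), each $\hat z$ is therefore within $O(N^{-\gamma/d})$ of some $z_l(i\omega)$. The functions $F_N$ and their derivatives are locally uniformly bounded, so (8) implies

$$\max_{\omega\in\Omega_N}|R_{F_N}(i\omega)|=O(\delta_N)$$

Also $R_{F_N}\to R_{\tilde F}$ uniformly on a complex neighborhood of $0$. Any partial derivative of order $k$ of $\omega\mapsto R_{\tilde F}(i\omega)$ at $0$ is thus the limit of the corresponding difference quotients of $R_{F_N}$ with step $K^{-2}$. For large $N$ these involve only points of $\Omega_N$, and they are $O(\delta_NK^{2k})\to0$. Hence $R_{\tilde F}$ vanishes near $0$, and by Lemma 3.3, $\tilde F$ vanishes on $Y_j$.

This holds for every $j$, so $\tilde F/F$ is entire by Proposition 3.2 and (F.1). By Proposition 3.3 and the bound on the sum of the ranges, $\tilde Z$ is distributed as a translate of $Z$. Recentering at the sample mean removes the translation. Thus $\hat\mu_N$ converges weakly to the law of $Z$, with uniformly bounded supports.

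Finally, let $g$ also denote its extension in $\mathcal G$. Then

$$\int|v-\hat g_N(u)|\,d\hat\mu_N\le\int|v-g(u)|\,d\hat\mu_N\longrightarrow0$$

So the equicontinuous functions $\hat g_N$ are locally uniformly bounded, and any locally uniform limit point $\varphi$ satisfies $\mathbb E|g(U)-\varphi(U)|=0$. Since $q>0$, we have $\varphi=g$ on $\Xi$. The Arzelà–Ascoli theorem completes the proof. □
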